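\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}

\title{A Hypergraph Container Method for Sparsification:\\ $2^{O(k)}$ Clauses per Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparsification lemma writes every $k$-CNF on $n$ variables as a disjunction of at most $2^{\eps n}$ $k$-CNFs with linearly many clauses. For fixed $\eps$, the known bounds give $k^{O(k)}n$ clauses. We prove that, for all $k\ge2$ and $0<\eps\le1/2$,
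\[
\bigl(C_0\log(1/\eps)/\eps\bigr)^{k-1}n
\]
clauses suffice, where $C_0$ is an absolute constant. The formulas, whose solution sets may overlap, are computed deterministically in time $2^{\eps n}$ times a polynomial. Together with lower bounds, this shows that the best possible number of clauses per variable is $2^{\Theta(k)}$ for every sufficiently small fixed $\eps$, and $\Theta_k((\log(1/\eps)/\eps)^{k-1})$ for fixed $k$ as $\eps\to0$.

In particular, CNFs of logarithmic width sparsify to polynomial size, and satisfiability has the same exponential complexity for these two classes. The main tool is a weighted container theorem whose fingerprint size does not depend on the size of the edges. We prove it by running the random greedy process on an arbitrary simplicial complex.
\end{abstract}

\section{Introduction}

A $k$-CNF, or CNF of \emph{width} $k$, is a conjunction of clauses with at most $k$ literals each. On $n$ variables it may have about $n^k$ clauses. The sparsification lemma of Impagliazzo, Paturi and Zane~\cite{IPZ} says that a linear number is enough if one may split the formula into $2^{\eps n}$ cases. The lemma is the usual first step in fine-grained reductions from $k$-SAT, and it gives lower bounds for depth-three circuits. It is also used in recently announced subexponential algorithms for counting solutions~\cite{Ring}.

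Let $\sigma(k,\eps)$ be the infimum of the numbers $\rho$ with the following property: for all large $n$, every $k$-CNF on $n$ variables is equivalent to a disjunction of at most $2^{\eps n}$ $k$-CNFs on the same variables, each with at most $\rho n$ clauses. The lemma asserts that $\sigma(k,\eps)$ is finite. This paper is about how fast it grows with $k$.\footnote{Logarithms are to base $2$, and $O^*(\cdot)$ hides a fixed polynomial in the length of the input.}

\subsection{The Sparsification Lemma and Clause Width}

The bound in~\cite{IPZ} is doubly exponential in $k$. Calabro, Impagliazzo and Paturi~\cite{CIP} reduced it to $(k/\eps)^{O(k)}$. The sharpest form we know appears in a survey of Nederlof, and reads as follows for formulas.

\begin{thm}[\cite{IPZ,CIP}; see {\cite[Lemma 3.5]{Ned}}]\label{old}
For $k\ge2$ and sufficiently small $\eps>0$, every $k$-CNF on $n$ variables can be written in $O^*(2^{\eps n})$ time as a disjunction of at most $2^{\eps n}$ $k$-CNFs in which each variable occurs at most $\bigl(O(k^2\log(1/\eps)/\eps)\bigr)^{k-1}$ times.
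\end{thm}

Nederlof~\cite[Section 3.2]{Ned} asks whether the dependence on $k$ can be improved. The natural target is $2^{O(k)}$. Indeed, for fixed $\eps$, Schuler's width reduction~\cite{Sch} turns a CNF with $2^kn$ clauses into $2^{\eps n}$ formulas of width $O(k)$. This is one half of the duality between width and density studied in~\cite{CIP}, and a bound of $2^{O(k)}$ would make the other half match it. At width $O(\log n)$ the difference is qualitative: a bound of $k^{O(k)}$ leaves $n^{O(\log\log n)}$ clauses, while $2^{O(k)}$ leaves polynomially many.

\subsection{A Weighted Container Theorem That Preserves Independence}

The container method~\cite{BMS,ST} describes the independent sets of a hypergraph by small subsets, called fingerprints. Zamir~\cite{Zam} applied it to $k$-SAT. Our starting point is the weighted treatment of Han, Lin, Ma and Zhang~\cite{HLMZ}, which builds on the work of Campos and Samotij~\cite{CS}.

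A formula $\varphi$ defines a hypergraph $\cH_\varphi$ on its $2n$ literals, with an edge $\{\neg u:u\in K\}$ for each clause $K$. An assignment $\alpha$ satisfies $\varphi$ exactly when its set $I_\alpha$ of true literals is independent, that is, contains no edge. A hypergraph is \emph{$k$-bounded} if its edges have at most $k$ vertices. The \emph{$p$-weight} of a family $\cG$ is $w_p(\cG)=\sum_{T\in\cG}p^{|T|}$. We say that $\cG$ \emph{covers} $\cH$ if every edge of $\cH$ contains a member of $\cG$. Our main technical result is the following.

\begin{thm}\label{technical}
There is an absolute constant $A\ge1$ with the following property. Let $0<p\le1$, and let $\cH$ be a $k$-bounded hypergraph on $N\ge1$ vertices with no empty edge. Then there are a family $\cS$ of vertex sets (the fingerprints) and hypergraphs $\cG_S$, $S\in\cS$, such that:
\begin{itemize}
\item[(1)] For each independent set $I$ of $\cH$ there is $S\in\cS$ such that $S\subseteq I$ and $I$ is independent in $\cG_S$.
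\item[(2)] Each $S\in\cS$ satisfies $|S|\le 2pN$.
\item[(3)] Each $\cG_S$ covers $\cH$ and consists of nonempty subsets of edges of $\cH$.
\item[(4)] Each $\cG_S$ satisfies $w_p(\cG_S)\le A^kpN$, and hence $|\cG_S|\le A^kp^{1-k}N$.
\end{itemize}
Moreover, families satisfying (1)--(3) and $|\cG_S|\le(2A)^kp^{1-k}N$ can be computed deterministically in $O^*\bigl(2^k\binom{N}{\le 2pN}^3\bigr)$ time.
\end{thm}

No spread or codegree assumption is made. By (1) and (3), a set is independent in $\cH$ if and only if it is independent in some $\cG_S$. This exact decomposition is what sparsification needs.

The algorithm of Campos and Samotij~\cite[Theorem A]{CS} also preserves independence, and a sparsification lemma is derived from their work in~\cite[Section 7.2]{Ring}. That algorithm gives weight $pN$ with fingerprints of size $8k^2pN$. Campos and Cheng~\cite{CC} replaced $k^2$ by $O(\log k\log N)$, for covers that $I$ is not required to avoid. Ortega~\cite{Ort} developed their argument further, and reports that Han and Zhan have announced a proof of a related conjecture with loss only $O(\log k)$. However, after rescaling $p$, a factor $f(k)$ in the fingerprint size becomes a factor $f(k)^{k-1}$ in the number of clauses. So even $\log k$ is too large for our purpose. Theorem~\ref{technical} has no such factor, and pays $A^k$ in the weight instead.

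The proof uses the minimal fragments of Park and Pham~\cite{PP}, which grew out of~\cite{ALWZ}. Fragments along a growing random face of a complex already appear in~\cite{CC,Ort}, and a discrete relative of our Lemma~\ref{insertion} occurs in the proof of~\cite[Lemma 4.6]{Ort}. The new step is an induction that halves the edge size. We plant part of an edge early in the random process and apply the induction hypothesis to the remainder. This shows that most edges can be charged to subsets of high degree, and there are few enough of those to count fragments separately for each.

\subsection{Sparsification with $2^{O(k)}$ Clauses per Variable}

Applied to $\cH_\varphi$, Theorem~\ref{technical} gives the main result of the paper.

\begin{thm}\label{main}
There is an absolute constant $C_0$ with the following property. Let $k\ge2$, $0<\eps\le1/2$ and $d=C_0\log(1/\eps)/\eps$. Given a $k$-CNF $\varphi$ on $n$ variables, one can compute deterministically in $O^*(2^{\eps n})$ time at most $2^{\eps n}$ $k$-CNFs $\psi_i$ on the same variables such that:
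\begin{itemize}
\item[(1)] $\varphi\equiv\bigvee_i\psi_i$.
\item[(2)] Each $\psi_i$ has at most $d^{k-1}n$ clauses.
\item[(3)] Each variable occurs in at most $d^{k}$ clauses of each $\psi_i$.
\end{itemize}
\end{thm}

Both $k$ and $\eps$ may depend on $n$. The classical algorithm keeps three advantages: it can run in polynomial space, its formulas can be made pairwise disjoint, and its bound on occurrences has exponent $k-1$ rather than $k$.

Lower bounds for sparsification go back to Santhanam and Srinivasan~\cite{SS}. We prove the following explicit ones to measure the sharpness of Theorem~\ref{main}~(2).

\begin{prop}\label{lower}
Let $k\ge2$.
\begin{itemize}
\item[(1)] With $c=e^{-13}$, we have $\sigma(k,\eps)\ge(c/\eps)^{k-1}$ for all $0<\eps\le c$.
\item[(2)] There is $c_k>0$ such that $\sigma(k,\eps)\ge c_k(\log(1/\eps)/\eps)^{k-1}$ for all $0<\eps\le c_k$.
\end{itemize}
\end{prop}

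Thus $\sigma(k,\eps)=2^{\Theta(k)}$ for every fixed $\eps<c$. For fixed $k$ and $\eps\to0$, Theorem~\ref{main}~(2) is tight up to a factor depending on $k$.

\subsection{Logarithmic Width, Circuits and Spread Formulas}

The first consequence completes the duality between width and density at polynomial size.

\begin{cor}\label{duality}
For fixed $a\ge1$ and $0<\eps\le1/2$, every CNF of width $a\log n$ is a disjunction of at most $2^{\eps n}$ CNFs with $n^{O(a\log(1/\eps))}$ clauses each. Consequently, for every $\gamma\ge0$ the following are equivalent.
\begin{itemize}
\item[(1)] For all $a,\eta>0$, SAT for CNFs of width $a\log n$ can be solved in $O^*(2^{(\gamma+\eta)n})$ time.
\item[(2)] For all $a,\eta>0$, SAT for CNFs with at most $n^a$ clauses can be solved in $O^*(2^{(\gamma+\eta)n})$ time.
\end{itemize}
\end{cor}

The counting argument of~\cite{IPZ} for depth-three circuits now reaches logarithmic bottom fan-in. The hard functions are not explicit, but they have small unrestricted circuits.

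\begin{cor}\label{circuits}
For fixed $a\ge1$ and $0<\eps<1$, there are functions $f_n:\{0,1\}^n\to\{0,1\}$ with circuits of polynomial size such that, for large $n$, every disjunction of CNFs of width $a\log n$ computing $f_n$ has at least $2^{(1-\eps)n}$ disjuncts.
\end{cor}

Finally, we return to the spread formulas of~\cite{HLMZ}. Write $\bar w_p=w_p(\cH_\varphi)/(2n)$. A $k$-CNF $\varphi$ is a \emph{$(\lambda,p)_k$-structure} if $\bar w_p\ge p$, the edges through any vertex have total $p$-weight at most $\lambda\bar w_p$, and the edges through any pair have total $p$-weight at most $\lambda\bar w_pp^k$. For small $p$, \cite[Theorem 1.2]{HLMZ} uses fingerprints of size $4k^2pn/\delta$ to obtain containers that span a $\delta$-fraction of the weight. The dependence on $k$ can be removed.

\begin{cor}\label{spread}
Let $k\ge2$ and $0<p\le A^{-2}$, and let $\varphi$ be a $(\lambda,p)_k$-structure on $n$ variables. There is a family of sets $C$ of literals, indexed by fingerprints of size at most $4A^2pn$, such that every satisfying assignment $\alpha$ has $I_\alpha\subseteq C$ for some $C$, and every $C$ satisfies
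\[
w_p(\cH_\varphi[C])\le\lambda p\cdot w_p(\cH_\varphi)\qquad\text{and}\qquad |C|\le(2-2/\lambda+2p)n .
\]
\end{cor}

\subsection{Outline of the Paper}

Section~\ref{sec2} defines covers relative to a complex and the random greedy process. Section~\ref{sec3} deduces Theorem~\ref{main} and the corollaries from Theorem~\ref{technical}, which is proved in Section~\ref{sec4}. Section~\ref{sec5} lists open problems. The Appendix proves Proposition~\ref{lower}.

\section{Preliminaries}\label{sec2}

\subsection{Complexes and Covers}

Fix a vertex set $V$ of size $N\ge1$. A \emph{complex} is a nonempty family $\cD\subseteq2^V$ that is closed under taking subsets. Its members are \emph{faces}, and the other subsets of $V$ are \emph{non-faces}. Minimal non-faces may be arbitrarily large.

\begin{defn}
Let $R$ be a face of $\cD$.
\begin{itemize}
\item A set $P$ is \textbf{addable} to $R$ if $P\cap R=\emptyset$ and $R\cup P\in\cD$.
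\item A set $T$ is \textbf{forbidden} at $R$ if $R\cup T\notin\cD$. It may intersect $R$.
\item An \textbf{$R$-cover} of a hypergraph $\cH$ is a family of sets forbidden at $R$ that covers $\cH$. We write $\tau_p(\cH,R)$ for the minimum $p$-weight of an $R$-cover.
\end{itemize}
\end{defn}

We use $\tau_p(\cH,R)$ only when every edge of $\cH$ is forbidden at $R$, so that $\cH$ is an $R$-cover of itself. A set forbidden at $R$ is nonempty, and it stays forbidden at every face containing $R$. Among covers of minimum weight we always choose one by a fixed rule. Every member of such a cover lies in an edge of $\cH$. So if $\cH$ is $k$-bounded then the cover is $k$-bounded, and
\begin{equation}\label{rescale}
\tau_{5q}(\cH,R)\le5^k\,\tau_q(\cH,R).
\end{equation}

For a face $R$, put $\cD/R=\{T\subseteq V:R\cup T\in\cD\}$. This is a complex on the same set $V$, and its non-faces are the sets forbidden at $R$. An $R'$-cover with respect to $\cD/R$ is the same as an $(R\cup R')$-cover with respect to $\cD$.

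\subsection{The Random Greedy Process}

\begin{defn}
Give the vertices independent exponential arrival times of mean $1$. Start with the empty set. When a vertex arrives, accept it if it forms a face of $\cD$ together with the vertices accepted so far, and reject it otherwise. Let $R_t$ be the set accepted by time $t$. We call $(R_t)_{t\ge0}$ the \textbf{greedy process} on $\cD$.
\end{defn}

\begin{lem}\label{basic}
The greedy process has the following properties.
\begin{itemize}
\item[(1)] $\Pr[Q\subseteq R_t]\le t^{|Q|}$ for every $Q\subseteq V$. In particular, $\E|R_t|\le tN$.
\item[(2)] Conditioned on all arrivals up to time $s$, the process $(R_{s+u})_{u\ge0}$ has the law of $(R_s\cup R'_u)_{u\ge0}$, where $R'$ is the greedy process on $\cD/R_s$.
\end{itemize}
\end{lem}

\begin{proof}
A vertex arrives by time $t$ with probability $1-e^{-t}\le t$, which gives (1). For (2), the vertices that have not arrived by time $s$ have independent exponential waiting times. Give fresh arrival times to the other vertices too. Those rejected earlier are rejected by $R'$ as well. Those in $R_s$ are accepted by $R'$, but affect neither $R_s\cup R'_u$ nor any later decision.
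\end{proof}

\section{From Theorem~\ref{technical} to Sparsification and Its Consequences}\label{sec3}

\subsection{Sparsifying a Formula}

Let $H$ be the binary entropy function, so that $\binom{N}{\le xN}\le2^{H(x)N}$ for $0<x\le1/2$.

\begin{proof}[Proof of Theorem~\ref{main}]
If $\varphi$ has an empty clause, output the empty disjunction. If it has at most $2^k$ clauses, output $\varphi$ itself. Otherwise the factor $2^k$ in the running time of Theorem~\ref{technical} is at most the length of the input.

Let $p\le1/4$ be the largest power of $1/2$ with $6H(2p)+p\le\eps$. Then $1/p=O(\log(1/\eps)/\eps)$. Apply the algorithm of Theorem~\ref{technical} to $\cH_\varphi$, with $N=2n$. In $O^*(2^{6H(2p)n})$ time it returns at most $2^{2H(2p)n}$ hypergraphs $\cG_S$, each with at most $m=2(2A)^kp^{1-k}n$ edges.

Let $\psi_S$ be the $k$-CNF with a clause $\bigvee_{u\in T}\neg u$ for each $T\in\cG_S$. An assignment $\alpha$ satisfies $\psi_S$ exactly when $I_\alpha$ is independent in $\cG_S$. By Theorem~\ref{technical}~(3), $\psi_S$ implies $\varphi$. By Theorem~\ref{technical}~(1), every solution of $\varphi$ satisfies some $\psi_S$. Hence $\varphi\equiv\bigvee_S\psi_S$.

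At most $pn$ variables occur in more than $km/(pn)$ clauses of $\psi_S$. Branch on their values, simplify the formula, and record the values as unit clauses. The total number of formulas is at most $2^{(2H(2p)+p)n}\le2^{\eps n}$, and the total time is $O^*(2^{\eps n})$. Each formula has at most $m+n\le3(2A)^kp^{1-k}n$ clauses, and each variable occurs in at most $2k(2A)^kp^{-k}$ of them. Since $k\le2(k-1)$, these bounds are at most $d^{k-1}n$ and $d^k$ when $C_0$ is large enough.
\end{proof}

\subsection{Formulas of Logarithmic Width}

\begin{proof}[Proof of Corollary~\ref{duality}]
For $k\le a\log n$ we have $d^{k-1}n\le n^{1+a\log d}$, which proves the first assertion. Solving each of the resulting formulas, with $\eps\le\eta/2$, shows that (2) implies (1).

The converse is Schuler's reduction~\cite{Sch}, which we recall. Let $\varphi$ have $m\le n^a$ clauses, and put $k=\lceil\log(m+n+1)/\eps\rceil=O(\log n)$. Delete tautological clauses. While some clause has more than $k$ literals, branch: either replace it by its first $k$ literals, or set those literals to false. A branch has at most $m$ steps of the first kind and $n/k$ of the second, and is determined by the positions of the latter. So $\varphi$ is a disjunction of at most $(m+n+1)^{n/k}\le2^{\eps n}$ formulas of width $k$.
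\end{proof}

\begin{proof}[Proof of Corollary~\ref{circuits}]
Let $m=n^{O(1)}$ be the clause bound of Corollary~\ref{duality} for $a$ and $\eps/2$, and put $r=2nm+n$. Identify $\{0,1\}^n$ with $\F_{2^n}$. Let $f_n$ be the first bit of the value of a uniformly random polynomial of degree less than $r$. It has a circuit of polynomial size, and its values are uniform and $r$-wise independent.

CNFs with at most $m$ clauses define at most $4^{nm}$ functions. One with at least $r$ solutions implies $f_n$ with probability at most $2^{-r}$. So with probability at least $1-2^{-n}$, none of these implies $f_n$. By Chebyshev's inequality, we may also assume $|f_n^{-1}(1)|\ge2^{n-2}$. By Corollary~\ref{duality}, a CNF of width $a\log n$ that implies $f_n$ has at most $r2^{\eps n/2}$ solutions. Hence at least $2^{n-2}/(r2^{\eps n/2})\ge2^{(1-\eps)n}$ of them are needed.
\end{proof}

\subsection{Containers for Spread Formulas}

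\begin{proof}[Proof of Corollary~\ref{spread}]
Put $N=2n$ and $W=w_p(\cH_\varphi)>0$. Apply Theorem~\ref{technical} with $A^2p$ in place of $p$. The fingerprints have size at most $4A^2pn$, and $|\cG_S|\le A^{2-k}p^{1-k}N\le p^{1-k}N$. Let $C_S=\{v:\{v\}\notin\cG_S\}$. This set contains every independent set of $\cG_S$.

An edge inside $C_S$ contains a member of $\cG_S$ of size at least two. The condition on pairs therefore gives $w_p(\cH_\varphi[C_S])\le|\cG_S|\lambda p^kW/N\le\lambda pW$. The other edges have total weight at most $(N-|C_S|)\lambda W/N$. It follows that $N-|C_S|\ge(1/\lambda-p)N$.
\end{proof}

\section{Proof of Theorem~\ref{technical}}\label{sec4}

We choose the fingerprints one at a time, keeping track of the independent sets that have not yet received one.

\begin{quote}
\textbf{Algorithm 1.} Let $\cD$ be the complex of independent sets of $\cH$. While $\cD\ne\emptyset$:
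\begin{itemize}
\item[(I)] Choose a face $S\in\cD$ with $|S|\le2pN$ and an $S$-cover $\cG_S$ of $\cH$ with respect to $\cD$. Output $(S,\cG_S)$.
\item[(II)] Delete from $\cD$ all sets that contain $S$.
\end{itemize}
\end{quote}

Step (II) creates large minimal non-faces, over which we have no control. We must therefore find a cover of small weight for an arbitrary complex. The greedy process does this.

\begin{prop}\label{key}
Let $\cD$ be a complex on $N$ vertices, and let $\cH$ be a $k$-bounded hypergraph whose edges are non-faces of $\cD$. Then for every $0<t\le1$,
\[
\E\,\tau_t(\cH,R_t)\le2^{72k}\,tN .
\]
\end{prop}

\subsection{Insertion and Minimal Fragments}

The first lemma says that a set which is still addable at the end could have been accepted at the beginning, with no other change to the process.

\begin{lem}\label{insertion}
Let $0<t_1<\dots<t_j$, let $B_1\subseteq\dots\subseteq B_j$ be faces, and let $P$ be addable to $B_j$. Then
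\[
t_1^{|P|}\,\Pr[R_{t_i}=B_i\text{ for all }i]\le\Pr[R_{t_i}=B_i\cup P\text{ for all }i].
\]
\end{lem}

\begin{proof}
Let $\widetilde R$ be the process that has the same arrival times but ignores the vertices of $P$. Let $\mathcal E$ be the event that $\widetilde R_{t_i}=B_i$ for all $i$. It is independent of the arrival times of $P$.

Suppose that $R_{t_i}=B_i$ for all $i$. No vertex of $P$ has arrived by time $t_j$, since it would have been accepted. Hence $\mathcal E$ holds, and the probability on the left is at most $e^{-t_j|P|}\Pr[\mathcal E]$.

Now suppose that $\mathcal E$ holds and that all of $P$ arrives by time $t_1$. We claim that for $s\le t_j$, the set $R_s$ consists of $\widetilde R_s$ and the vertices of $P$ that have arrived. We use induction over the arrivals. A vertex of $P$, or a vertex accepted by $\widetilde R$, is accepted by $R$ because the resulting set lies in the face $B_j\cup P$. A vertex rejected by $\widetilde R$ is rejected by $R$ because the current set of $R$ contains that of $\widetilde R$. So the probability on the right is at least $(1-e^{-t_1})^{|P|}\Pr[\mathcal E]$. Finally, $(1-e^{-t_1})e^{t_j}\ge e^{t_1}-1\ge t_1$.
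\end{proof}

With this lemma, the counting argument of Park and Pham~\cite{PP} applies to addable fragments.

\begin{lem}\label{fragments}
Let $\cF$ be any family of subsets of $V$ of size at most $\ell$. For a face $B$, let $\cM(\cF,B)$ consist of those inclusion-minimal members of $\{F\setminus B:F\in\cF\}$ that are addable to $B$. Then for every $q>0$,
\[
\E\,w_q(\cM(\cF,R_q))\le2^\ell .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{insertion}, the expectation is at most
\[
\sum_{B\in\cD}\ \sum_{P\in\cM(\cF,B)}\Pr[R_q=B\cup P].
\]
It suffices to show that each set $Z$ equals $B\cup P$ for at most $2^\ell$ of these pairs. If there is such a pair, then $Z$ contains a member of $\cF$. Fix one, say $F_Z$. For every pair with $B\cup P=Z$ we have $F_Z\setminus B\subseteq P$, and the minimality of $P$ forces equality. So $P$ is a subset of $F_Z$, and it determines $B=Z\setminus P$.
\end{proof}

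\subsection{Halving the Size of the Edges}

Keep $V$ fixed. Let $\kappa_k$ be the supremum of $\E\,\tau_t(\cH,R_t)/(tN)$ over all $0<t\le1$, all complexes on $V$, and all $k$-bounded hypergraphs $\cH$ of non-faces. Since $\tau_t(\cH,R_t)\le w_t(\cH)\le t|\cH|$, each $\kappa_k$ is finite and $\kappa_1\le1$. Clearly $\kappa_k$ is nondecreasing in $k$. We will bound it independently of $N$.

\begin{lem}\label{halving}
Let $k=2\ell$ with $\ell\ge1$, let $0<q\le1$, and let $\cH$ be a $k$-bounded hypergraph of non-faces of a complex $\cD$ on $V$. Then
\[
\E\,\tau_q(\cH,R_{4q})\le10^{-k}\,w_q(\cH)+30000^k\,\kappa_\ell\,qN .
\]
\end{lem}

\begin{proof}
Put $W=w_q(\cH)$ and $M=50^k$. For a face $B$, let $\cN(B)$ be the family of all sets of size at most $\ell$ that are forbidden at $B$. By Lemma~\ref{basic}~(2) and the definition of $\kappa_\ell$,
\begin{equation}\label{induct}
\E\,\tau_q(\cN(R_s),R_{s+q})\le\kappa_\ell\,qN\qquad\text{for every }s\ge0 .
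\end{equation}

Call a set $L$ \emph{heavy} if $\sum_{E\in\cH,\,E\supseteq L}q^{|E\setminus L|}>M$. This notion does not depend on the process. Each edge has at most $2^k$ subsets, so
\begin{equation}\label{heavy}
\sum_{L\text{ heavy}}q^{|L|}\le\frac{2^kW}{M}.
\end{equation}
A \emph{split} is a pair $(E,P)$ with $P\subseteq E\in\cH$ and $|E\setminus P|=\ell$. Note that $|P|\le\ell$. Call a split \emph{bad} if
\begin{itemize}
\item $P$ is addable to $R_{3q}$, and
\item there is no heavy $L\subseteq E$ such that $P\cup L$ is forbidden at $R_{2q}$.
\end{itemize}

\medskip\noindent\textbf{Step 1: the cover.}
For each heavy $L$, let
\[
\cF_L=\{F\subseteq V\setminus(R_{2q}\cup L):\ |F|\le\ell\text{ and }F\cup L\text{ is forbidden at }R_{2q}\}.
\]
We define three families.
\begin{itemize}
\item $\cG_1$ is an $R_{4q}$-cover of $\cN(R_{3q})$ of minimum $q$-weight.
\item $\cG_2=\{L\cup Q:\ L\text{ heavy},\ Q\in\cM(\cF_L,R_{3q})\}$.
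\item $\cG_3=\{E\in\cH:\ \text{some split }(E,P)\text{ is bad}\}$.
\end{itemize}
All their members are forbidden at $R_{4q}$. For $\cG_2$, this is because $R_{3q}\cup L\cup Q$ contains the non-face $R_{2q}\cup L\cup F$ for some $F\in\cF_L$.

We check that their union covers each $E\in\cH$. If $E$ contains a member of $\cN(R_{3q})$, then $\cG_1$ covers it. Suppose that it does not. The set $E\setminus R_{3q}$ is forbidden at $R_{3q}$, so it has more than $\ell$ elements. Choose $P\subseteq E\setminus R_{3q}$ of size $|E|-\ell\le\ell$. Then $(E,P)$ is a split, and $P$ is addable to $R_{3q}$ because $P\notin\cN(R_{3q})$. If the split is bad, then $E\in\cG_3$. Otherwise $P\setminus L\in\cF_L$ for some heavy $L\subseteq E$. The set $P\setminus L$ contains a minimal member $Q$ of $\{F\setminus R_{3q}:F\in\cF_L\}$, and $Q$ is addable because $Q\subseteq P$. Thus $E$ contains $L\cup Q\in\cG_2$.

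By \eqref{induct},
\begin{equation}\label{g1}
\E\,w_q(\cG_1)\le\kappa_\ell\,qN .
\end{equation}
For $\cG_2$, condition on the arrivals up to time $2q$. This fixes each $\cF_L$, whose members avoid $R_{2q}$. Lemma~\ref{basic}~(2) lets us apply Lemma~\ref{fragments} in $\cD/R_{2q}$. Together with \eqref{heavy}, this gives
\begin{equation}\label{g2}
\E\,w_q(\cG_2)\le2^\ell\sum_{L\text{ heavy}}q^{|L|}\le\frac{4^kW}{M}.
\end{equation}

\medskip\noindent\textbf{Step 2: planting a bad split.}
Let $\cY$ be an $R_{2q}$-cover of $\cN(R_q)$ of minimum $q$-weight. It is a function of $(R_q,R_{2q})$, and \eqref{induct} gives $\E\,w_q(\cY)\le\kappa_\ell qN$. For each $Y\subseteq V$, let $\Lambda_Y$ be the set of splits $(E,P)$ such that $Y\subseteq E\setminus P$ and no set $L$ with $Y\subseteq L\subseteq E$ is heavy. The set $\Lambda_Y$ does not depend on the process. We claim that every split satisfies
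\begin{equation}\label{plant}
q^{|P|}\Pr[(E,P)\text{ is bad}]\le\Pr[P\subseteq R_q\text{ and }(E,P)\in\Lambda_Y\text{ for some }Y\in\cY].
\end{equation}

Let $(B_1,B_2,B_3)$ be a value of $(R_q,R_{2q},R_{3q})$ for which $(E,P)$ is bad. Suppose that the process takes the value $(B_1\cup P,B_2\cup P,B_3\cup P)$ instead. Then $P\subseteq R_q$, so the $\ell$-set $E\setminus P$ belongs to $\cN(R_q)$. Hence it contains some $Y\in\cY$, and $B_2\cup P\cup Y\notin\cD$. It follows that $P\cup L$ is forbidden at $B_2$ whenever $Y\subseteq L\subseteq E$. Since the split is bad for $(B_1,B_2,B_3)$, no such $L$ is heavy. So $(E,P)\in\Lambda_Y$, and the event on the right of \eqref{plant} holds. The map $(B_i)\mapsto(B_i\cup P)$ is injective on these triples, since $P$ is disjoint from $B_3$. Summing Lemma~\ref{insertion} over them proves \eqref{plant}.

Put $\xi_Y=|\{(E,P)\in\Lambda_Y:P\subseteq R_q\}|$. Multiplying \eqref{plant} by $q^\ell$ and summing over all splits, we obtain
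\begin{equation}\label{g3first}
\E\,w_q(\cG_3)\le\E\sum_{Y\in\cY}q^\ell\,\xi_Y .
\end{equation}

\medskip\noindent\textbf{Step 3: a second moment.}
Let $(E,P),(E',P')\in\Lambda_Y$, and put $L=E\cap E'$. Then $Y\subseteq L\subseteq E$, so $L$ is not heavy. Moreover $P\cap P'\subseteq L\setminus Y$, and therefore
\[
|P\cup P'|\ge(|E|-\ell)+(|E'|-\ell)-|L|+|Y|=|E|+|E'\setminus L|+|Y|-2\ell .
\]
By Lemma~\ref{basic}~(1), both splits are counted by $\xi_Y$ with probability at most $q^{|P\cup P'|}$. Given $E$ there are at most $2^k$ choices of $L$, and given $E'$ there are at most $2^k$ choices of $P'$. Since $q\le1$, we get
\[
q^{2\ell-|Y|}\,\E\,\xi_Y^2
\le\sum_{(E,P)\in\Lambda_Y}q^{|E|}\sum_{Y\subseteq L\subseteq E}\ \sum_{E'\in\cH,\,E'\supseteq L}2^kq^{|E'\setminus L|}
\le4^kM\sum_{(E,P)\in\Lambda_Y}q^{|E|}.
\]
An edge contains at most $3^k$ pairs $(P,Y)$ of disjoint subsets. Hence $\sum_Yq^{2\ell-|Y|}\,\E\,\xi_Y^2\le12^kMW$. Applying the Cauchy--Schwarz inequality to \eqref{g3first}, and then $\sqrt{xy}\le x+y/4$, gives
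\begin{equation}\label{g3}
\begin{aligned}
\E\,w_q(\cG_3)
&\le\Bigl(\E\sum_{Y\in\cY}q^{|Y|}\Bigr)^{1/2}\Bigl(\sum_Yq^{2\ell-|Y|}\,\E\,\xi_Y^2\Bigr)^{1/2}\\
&\le\bigl(\kappa_\ell qN\cdot12^kMW\bigr)^{1/2}
\le\frac WM+\frac{12^kM^2}{4}\,\kappa_\ell\,qN .
\end{aligned}
\end{equation}
Now add \eqref{g1}, \eqref{g2} and \eqref{g3}. The lemma follows because $(4^k+1)/M\le10^{-k}$ and $1+12^kM^2/4\le30000^k$.
\end{proof}

The bound in Lemma~\ref{halving} still involves the weight of $\cH$. To remove it, we first replace $\cH$ by a cover, using the definition of $\kappa_k$ itself.

\begin{proof}[Proof of Proposition~\ref{key}]
Let $k=2\ell$ and $t=5q\le1$. Let $\cH'$ be an $R_q$-cover of $\cH$ of minimum $q$-weight. It is a $k$-bounded hypergraph of non-faces of $\cD/R_q$, and $\E\,w_q(\cH')\le\kappa_kqN$. Every cover of $\cH'$ covers $\cH$. Condition on the arrivals up to time $q$, and apply Lemma~\ref{halving} to $\cH'$ in $\cD/R_q$. By Lemma~\ref{basic}~(2) and \eqref{rescale},
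\[
\E\,\tau_t(\cH,R_t)\le5^k\,\E\,\tau_q(\cH',R_{5q})\le5^k\bigl(10^{-k}\kappa_k+30000^k\kappa_\ell\bigr)\frac{tN}{5}.
\]
Taking the supremum gives $5\kappa_k\le2^{-k}\kappa_k+150000^k\kappa_\ell$. Since $\kappa_k$ is finite and $150000<2^{18}$, we conclude that
\[
\kappa_k\le2^{18k}\kappa_{k/2}.
\]
As $\kappa_1\le1$, this yields $\kappa_k\le2^{36k}$ when $k$ is a power of two. Rounding up to a power of two gives $\kappa_k\le2^{72k}$ for every $k$.
\end{proof}

\subsection{Constructing the Fingerprints}

\begin{proof}[Proof of Theorem~\ref{technical}]
Take $A=2^{73}$ and run Algorithm 1. At the start of each round, $\cD$ is a complex and all edges of $\cH$ are non-faces. Consider the greedy process on $\cD$. By Lemma~\ref{basic}~(1), Proposition~\ref{key} and Markov's inequality, each of the events $|R_p|>2pN$ and $\tau_p(\cH,R_p)>A^kpN$ has probability less than $1/2$. So some face $S$ satisfies $|S|\le2pN$ and $\tau_p(\cH,S)\le A^kpN$. In step (I), use this face and an $S$-cover of minimum $p$-weight. This gives (2), (3) and (4).

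Each round deletes $S$ itself, so no fingerprint is repeated and the algorithm terminates. Let $I$ be an independent set of $\cH$, and consider the round in which it is deleted. At the start of that round, $S\subseteq I\in\cD$. Hence $S\cup T\in\cD$ for every $T\subseteq I$, and no subset of $I$ belongs to $\cG_S$. This proves (1), whatever choices are made in step (I).

It remains to make step (I) deterministic. Try every face $S$ with $|S|\le2pN$, and build an $S$-cover as follows. While some edge $E$ is uncovered, select it and add all its subsets that are forbidden at $S$. These include $E$ itself. No forbidden set lies in two selected edges, since the later edge would already have been covered. So the number of selected edges is at most the size of any $S$-cover, and the result is within a factor $2^k$ of the smallest size. Choose the face that gives the smallest result. By the first paragraph, this cover has at most $(2A)^kp^{1-k}N$ members.

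Put $J=\binom N{\le2pN}$. There are at most $J$ rounds, and each tries at most $J$ sets $S$. Each trial makes $O^*(2^k)$ tests of membership in $\cD$. A set lies in $\cD$ exactly when it is independent and contains no earlier fingerprint, so a test takes $O^*(J)$ time. The total time is $O^*(2^kJ^3)$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec5}

We have shown that, for fixed $\eps$, sparsifying a $k$-CNF requires only exponentially many clauses per variable in terms of $k$. We made no attempt to optimize the absolute constant. Two questions remain.

\paragraph{Disjointness and Space.}
Algorithm 1 partitions the solutions according to the first fingerprint they contain. But the parts are described by long constraints, which the sparse formulas omit, and so the formulas may overlap. The algorithm also stores all fingerprints. Can Theorem~\ref{main} be proved with pairwise disjoint formulas, as needed for exact counting, or in polynomial space?

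\paragraph{The Joint Dependence on $k$ and $\eps$.}
For all $k\ge2$ and $\eps\le c$, the quantity $\sigma(k,\eps)^{1/(k-1)}$ lies between $c/\eps$ and $C_0\log(1/\eps)/\eps$. Proposition~\ref{lower}~(2) shows that the logarithm is needed when $k$ is fixed. We do not know whether it is needed when $k$ is much larger than $\log(1/\eps)$.

\appendix
\section{Appendix: Proof of Proposition~\ref{lower}}

Here we identify an assignment with its set of true variables. A hypergraph on the variables defines the formula with a clause $\bigvee_{x\in E}\neg x$ for each edge $E$, whose solutions are the independent sets.

\subsection{A Random Formula}

\begin{proof}[Proof of Proposition~\ref{lower} (1)]
Fix $k\ge2$ and $\eps\le e^{-13}$, and let $n\to\infty$. Implicit constants depend only on $k$ and $\eps$. Put $s=\lfloor\eps n\rfloor$, $m=\lfloor\eps^{1-k}n\rfloor$ and $m'=e^{-5k}m$. Then $m'\ge16n$.

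Call a $k$-CNF $\psi$ \emph{rich} if it has at least $e^{-3\eps n}\binom ns$ solutions of size $s$. Let $\cN_\psi$ be the family of $k$-sets that lie in no solution of $\psi$. We claim that every rich $\psi$ has a set $U_\psi$ of variables with
\begin{equation}\label{rich}
|U_\psi|\ge e^{-4}n\qquad\text{and}\qquad|\cN_\psi[U_\psi]|=O(n^{k-1/2}).
\end{equation}
Apply Theorem~\ref{technical} to $\cN_\psi$ with $p=n^{-1/(2k)}$. Every solution of $\psi$ is independent in $\cN_\psi$, so it lies in one of the $e^{o(n)}$ sets $U=\{v:\{v\}\notin\cG_S\}$. One of these sets therefore satisfies
\[
(|U|/n)^s\ge\binom{|U|}s\Big/\binom ns\ge e^{-3\eps n-o(n)},
\]
and so $|U|\ge e^{-4}n$. Each member of $\cN_\psi$ inside $U$ contains a member of $\cG_S$ of size at least two, and $|\cG_S|=O(n^{3/2})$. This proves \eqref{rich}.

Let $\varphi$ be defined by independent uniformly random $k$-sets $E_1,\dots,E_m$. Consider three events.
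\begin{itemize}
\item[(a)] At least a $\frac12e^{-2\eps n}$ fraction of the $s$-sets satisfy $\varphi$. The expected fraction is at least $(1-\eps^k)^m\ge e^{-2\eps n}$, so this event has probability at least $\frac12e^{-2\eps n}$.
\item[(b)] Every $U$ with $|U|\ge e^{-4}n$ contains $E_i$ for at least $m'$ indices $i$. For fixed $U$ the expected number is at least $2m'$. By the Chernoff bound, this event fails with probability at most $2^ne^{-m'/4}\le e^{-3n}$.
\item[(c)] For every rich $\psi$ with at most $m'/(4k)$ clauses, fewer than $m'$ indices satisfy $E_i\in\cN_\psi[U_\psi]$. There are at most $(3n)^{m'/4}$ such formulas. By \eqref{rich}, this event fails with probability at most $(3n)^{m'/4}\,2^m\,O(n^{-1/2})^{m'}=e^{-\omega(n)}$.
\end{itemize}
For large $n$, fix $\varphi$ for which all three hold. Suppose that $\varphi$ is a disjunction of at most $2^{\eps n}$ $k$-CNFs. By (a), one of them, say $\psi$, is rich. Since $\psi$ implies $\varphi$, every $E_i$ belongs to $\cN_\psi$. By (b) and (c), $\psi$ has more than $m'/(4k)$ clauses. Hence
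\[
\sigma(k,\eps)\ge\frac{e^{-5k}\eps^{1-k}}{4k}\ge(e^{-13}/\eps)^{k-1}.\qedhere
\]
\end{proof}

\subsection{An Algebraic Formula}

Fix $k\ge2$, and let $s$ be a prime that is large in terms of $k$. Let $\Omega$ be the space of polynomials of degree less than $k$ over $\F_s$. We identify a polynomial with its graph in $\F_s^2$. Call a subset of $\F_s^2$ \emph{transversal} if its points have distinct first coordinates.

\begin{lem}\label{lines}
Let $X\subseteq\Omega$ with $|X|\ge s^{k-1/2}$. A uniformly random transversal $(k-1)$-set lies in more than $k$ members of $X$ with probability $1-O_k(s^{-1/2})$.
\end{lem}

\begin{proof}
Generate the set as $\{(a_j,f(a_j)):j<k\}$, where $a_1,\dots,a_{k-1}$ are uniformly random distinct elements and $f\in\Omega$ is uniform. The polynomials through it form the line $f+\F_sg$, where $g=\prod_j(x-a_j)$. Let $\zeta$ be the fraction of this line that lies in $X$. Its mean is $\delta=|X|/s^k\ge s^{-1/2}$. Expanding $\mathbf 1_X$ in the characters of $\Omega$, indexed by linear functionals $\chi$, gives
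\[
\operatorname{Var}\zeta=\sum_{\chi\ne0}|\widehat{\mathbf 1_X}(\chi)|^2\,\Pr[\chi(g)=0].
\]
For $\chi\ne0$, the value $\chi(g)$ is a nontrivial linear combination of the elementary symmetric polynomials of degrees $0,\dots,k-1$ in the $a_j$. By the Schwartz--Zippel lemma it vanishes with probability $O_k(1/s)$. Parseval's identity now gives $\operatorname{Var}\zeta=O_k(\delta/s)$. By Chebyshev's inequality, $s\zeta\ge\delta s/2>k$ except with probability $O_k(1/(\delta s))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower} (2)]
Let $\eps$ be small in terms of $k$, and put $u=\log(1/\eps)/(512k\eps)$. By Bertrand's postulate there is a prime $s$ with $u\le s^2\le4u$. Since $u\ge1/\eps$, we have
\begin{equation}\label{choice}
\eps s^2+1\le\frac{\log(1/\eps)}{64k}\le\frac{\log s}{32k}.
\end{equation}
Fix $X\subseteq\Omega$ of size $\lceil s^k/2\rceil$. Each transversal $k$-set lies in exactly one polynomial. Make it an edge if that polynomial is not in $X$. At least a third of the transversal $k$-sets are edges, and every member of $X$ is independent. Let $\varphi$ be defined by $m$ disjoint copies of this hypergraph, called blocks. It has $n=ms^2$ variables and at least $c'_ks^{2k-2}n$ clauses, for some $c'_k>0$. Every element of $X^m$ is a solution.

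Suppose that $\varphi$ is a disjunction of at most $2^{\eps n}$ $k$-CNFs. One of them, $\psi$, accepts a set $Z\subseteq X^m$ with $|Z|\ge2^{-\eps n}|X|^m$. We show that $\psi$ contains at least a quarter of the clauses of $\varphi$. This suffices, because $s^2\ge u$ and $m$ is arbitrary.

Choose, uniformly and independently, an element $z\in Z$, a block $i$, an edge $E$ of the hypergraph (regarded as lying in block $i$), and a time in $[0,1]$ for every block. Let $X_i$ be the set of $i$-th entries of those members of $Z$ that agree with $z$ on all blocks earlier than $i$. The chain rule for entropy gives $\log|Z|\le m\,\E\log|X_i|$, and hence $\E\log(s^k/|X_i|)\le\eps s^2+1$.

Replace the $i$-th entry of $z$ by the set $E$. The resulting assignment falsifies $\varphi$, so it falsifies a clause $K$ of $\psi$, which we choose as a function of $(z,i,E)$. Now condition on the time of block $i$ exceeding $1-1/(4k)$. This does not change the law of $(z,i,E)$. With conditional probability at least $1/4$, all of the following hold.
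\begin{itemize}
\item[(a)] $|X_i|\ge s^{k-1/2}$. By \eqref{choice}, the nonnegative variable $\log(s^k/|X_i|)$ has conditional mean at most $\frac18\log s$. So this fails with probability at most $1/4$.
\item[(b)] All other blocks that meet $K$ are earlier than $i$. There are at most $k$ of them, so this fails with probability at most $1/4$.
\item[(c)] Every $(k-1)$-subset of $E$ lies in more than $k$ members of $X_i$. Since $E$ is independent of $X_i$, Lemma~\ref{lines} shows that (a) holds and (c) fails with probability $O_k(s^{-1/2})\le1/4$.
\end{itemize}

Assume these events. By (b), every member of $X_i$ satisfies a literal of $K$ in block $i$. In that block, the negated variables of $K$ lie in $E$ and the unnegated ones lie outside $E$. Suppose that the negated ones lie in a $(k-1)$-subset $Q$ of $E$. Distinct polynomials through $Q$ share no other point. So by (c), some member of $X_i$ contains $Q$ and avoids the at most $k$ unnegated variables. It satisfies no literal of $K$ in block $i$, a contradiction.

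Thus $K$ contains the negations of all $k$ variables of $E$. As its width is at most $k$, it is the clause of $E$. This is a uniformly random clause of $\varphi$, and it belongs to $\psi$ with probability at least $1/4$, as required.
\end{proof}

\end{document}
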